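# Exponential Lower Bounds for Batch Reinforcement Learning: A Short Proof by Pigeonhole

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zanette (2021) showed that linear action-value functions do not make batch reinforcement learning tractable in discounted MDPs. Evaluating a policy, or finding a good one, can require exponentially many queries, even with exact feedback and the best query set. This can happen on problems that an online algorithm solves with $d+1$ queries. We give a short proof of all four theorems of that paper. One rule for rewards and transitions replaces three constructions, and realizability follows from the definition of the reward. Each lower bound then reduces to the fact that $n$ queries cannot cover more than $n$ actions. Our MDPs are finite, and the constants in the four theorems are matched or improved.

## 1 Introduction

A batch algorithm for reinforcement learning (RL) works with data whose collection was planned before any of it was seen. Its two basic tasks are *off-policy evaluation* (OPE), which asks for the value of a target policy, and *best policy identification* (BPI), which asks for a near optimal policy.

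**Linear function approximation.** If the relevant action-value function is linear in $d$ known features, only $d$ numbers have to be learned. One might expect a well designed dataset of polynomial size to determine them.

**Quality of the dataset.** Zanette (2021) proved that this fails for every design, even without noise. His proof uses three MDP families, each with its own case-by-case realizability check, and three covering lemmas that find a spherical cap missed by the queries. We ask:

<p align="center"><b>Can all of these lower bounds be obtained from one finite counting argument?</b></p>

### 1.1 Contributions

We show that they can. The proof rests on three short lemmas.

1. *The geometry is settled before the learner appears.* The actions form a finite spherical code, so the analysis of the learner involves no caps or volumes (Lemma 1).
2. *Realizability needs no case analysis.* We choose the parameter first and define the reward by the Bellman equation (Lemma 2).
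3. *One pigeonhole argument covers both tasks and both kinds of query* (Lemma 3).

The BPI bound also improves. The accuracy threshold rises from $1/2$ to $1/\sqrt2$, and the factor $2^{-d}$ becomes $2^{2-d}$. Its proof needs neither the positive orthant nor a special action with a reward of its own.

### 1.2 Literature

The closest work is Zanette (2021). The framework and the theorems are his. So are several ideas that we keep: pairs of indistinguishable MDPs, transitions governed by $a^\top w/\gamma$, a three-state BPI instance, single-action states, and a two-stage online strategy. Johnson et al. (2024) extend his cap constructions to several batches using subspace packings. Amortila et al. (2020) give a two-state example with an unobserved rewarding self-loop, which defeats one fixed data distribution. We know of no earlier simplification of the theorems for arbitrary query sets.

Our other tools also have precedents. Nearly orthogonal vectors serve as features in the lower bounds of Du et al. (2020), Weisz et al. (2021) and Wang et al. (2021). The last of these turns shifted inner products into transition probabilities. Deriving rewards from a prescribed value function goes back at least to reward shaping (Ng et al., 1999), and Perdomo et al. (2022) use a perturbation of this kind against linear estimators. Lemma 1 is the classical greedy packing argument of Chabauty, Shannon and Wyner; see Jenssen et al. (2018).

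## 2 Preliminaries

Fix $d\ge2$ and a discount factor $\gamma\in(0,1)$. An MDP has a set of states, an action set for each state, a transition function $p$ and a reward function $r$. As in Zanette (2021), policies are deterministic maps from states to actions. Rewards and expected discounted returns must lie in $[-1,1]$. We write $V^\pi,Q^\pi$ for the value and action-value functions of $\pi$, and $V^\star,Q^\star$ for the optimal ones.

We use two textbook facts about finite MDPs (Puterman, 1994, Chapter 6). First, $Q^\pi$ is the unique solution of
$$Q(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim p(s,a)}\,Q(s',\pi(s')).\tag{1}$$
Second, if $\pi(s)$ maximizes $Q^\pi(s,\cdot)$ in every state, then $\pi$ is optimal.

## 3 Batch Reinforcement Learning

We recall Zanette's protocol. A BPI problem consists of a starting state $s^\star$ and a class $\mathcal M$ of MDPs with common states, actions and discount factor. An OPE problem also attaches a target policy $\pi_M$ to each $M\in\mathcal M$.

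### 3.1 Input and Query Selection

An *oracle* is given the problem and a budget $n$, but not the instance. It specifies a set $\mu$ of state-action pairs in one of two ways.

- **Policy-free queries.** It names at most $n$ pairs.
- **Policy-induced queries.** It names triples $(s_i,\pi_i,c_i)$ with $c_i\ge1$ and $\sum_i c_i\le n$. The set $\mu$ consists of all pairs that, for some $i$, occur with positive probability in the first $c_i$ steps of $\pi_i$ from $s_i$.

### 3.2 Data Collection and Output

The *batch algorithm* is given the exact $r(s,a)$ and $p(s,a)$ for all $(s,a)\in\mu$. For OPE it is also given $\pi_M$, and it returns an estimate $\widehat Q$. For BPI it returns a policy $\widehat\pi$. It may choose its answer at random.

### 3.3 Evaluation Criterion

An answer is *$\epsilon$-accurate* on $M$ if
$$\max_a\big|(Q_M^{\pi_M}-\widehat Q)(s^\star,a)\big|<\epsilon\quad\text{(OPE)},\qquad (V^\star_M-V_M^{\widehat\pi})(s^\star)<\epsilon\quad\text{(BPI)}.$$
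The oracle and the batch algorithm are *$(\epsilon,\delta)$-sound* if, on every instance, the answer is $\epsilon$-accurate with probability greater than $1-\delta$. The *query complexity* is the least budget that allows this.

### 3.4 Online Algorithms

An *online* algorithm submits its triples one at a time, and sees the feedback from each before choosing the next.

## 4 Intuition

Suppose that $Q^\pi=\phi^\top\theta$, and let $\phi^+$ be the feature of the next state-action pair. Then (1) reads
$$r=(\phi-\gamma\,\mathbb E\phi^+)^\top\theta.\tag{2}$$
Fix a unit vector $w$. If $|\phi^\top w|\le\gamma$, the dynamics can arrange that $\mathbb E\phi^+=(\phi^\top w/\gamma)\,w$. The vector in parentheses is then orthogonal to $w$, so the reward says nothing about $w^\top\theta$. This is the mechanism that Zanette identified.

We make two changes. First, we treat (2) as the *definition* of the reward, so that any $\theta$ we like is realized. Second, we use only unit features from a finite set with pairwise inner products in $(-\gamma,\gamma)$, together with their negatives and zero, and we take $w$ from the same set. The only features that reveal $w^\top\theta$ are then $\pm w$. An oracle that does not know $w$ has to try every candidate.

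## 5 Exponential Lower Bounds

The bounds involve the reciprocal of a regularized incomplete beta function:
$$\mathcal N=\mathcal N(\gamma,d)=\frac1{I_{1-\gamma^2}\!\left(\frac{d-1}2,\frac12\right)}=\frac{\int_0^1x^{(d-3)/2}(1-x)^{-1/2}\,dx}{\int_0^{1-\gamma^2}x^{(d-3)/2}(1-x)^{-1/2}\,dx}.$$
Substituting $x=(1-\gamma^2)y$ in the denominator and using $1-x\ge1-y$ gives $\mathcal N\ge(1-\gamma^2)^{-(d-1)/2}$.

### 5.1 Realizability Assumptions

Let $\phi$ be a feature map shared by the class, with $\|\phi(s,a)\|_2\le1$. A function $Q$ is *realizable* if there is a $\theta$ with $\|\theta\|_2\le1$ such that $Q(s,a)=\phi(s,a)^\top\theta$ at every pair.

**Assumption 1.** $Q_M^{\pi_M}$ is realizable for every $M\in\mathcal M$.

**Assumption 2.** $Q^\star_M$ is realizable for every $M\in\mathcal M$.

**Assumption 3.** $Q_M^\pi$ is realizable for every $M\in\mathcal M$ and every policy $\pi$.

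The theorems below are numbered as in Zanette (2021).

### 5.2 Off-Policy Evaluation

**Theorem 1.** *Some OPE problem satisfying Assumption 1 in dimension $d$ needs at least $\mathcal N$ policy-induced queries for $(1,1/2)$-soundness.*

### 5.3 Best Policy Identification

**Theorem 2.** *Some BPI problem satisfying Assumption 2 in dimension $d+1$ needs at least $2^{2-d}\mathcal N$ policy-induced queries for $(1/\sqrt2,1/2)$-soundness.*

This implies the original bound of $2^{-d}\mathcal N$ for $(1/2,1/2)$-soundness. It also settles a small point of normalization. The original instance uses a parameter $(w,\tfrac12)$ of norm $\sqrt5/2$, and scaling it into the unit ball would lower the threshold to $1/\sqrt5$. Our parameters are unit vectors.

### 5.4 Lower Bounds with Stronger Representation

**Theorem 3.** *There are an OPE problem and a BPI problem with the same $s^\star$ and $\mathcal M$, satisfying Assumption 3 in dimension $d$, each of which needs at least $\mathcal N$ policy-free queries for $(1,1/2)$-soundness. For $(1/\sqrt d,1/2)$-soundness, the same bound holds for a class with $2d$ actions.*

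## 6 Exponential Separation with Online Learning

**Theorem 4.** *On the problem of Theorem 2, a deterministic online algorithm finds an optimal policy using at most $d+1$ trajectories of length one from $s^\star$.*

## 7 Proofs of Theorems 1–4

### 7.1 Setup: State-Action Space and Feature Extractor

A *code* is a finite set of unit vectors in which $|a^\top b|<\gamma$ whenever $a\ne b$. The *lift* of a unit vector $v\in\mathbb R^d$ is the unit vector $(v,1)/\sqrt2\in\mathbb R^{d+1}$. Any two lifts have a nonnegative inner product.

**Lemma 1 (Large codes).**

*(a) There is a code $U\subset\mathbb R^d$ with $|U|\ge\mathcal N$ that contains the standard basis $e_1,\dots,e_d$.*

*(b) There is a code $W\subset\mathbb R^{d+1}$ with $|W|\ge2^{2-d}\mathcal N$ that consists of lifts.*

*Proof.* Let $z$ be uniform on the unit sphere of $\mathbb R^d$. Its angle with a fixed unit vector has density proportional to $\sin^{d-2}t$ on $[0,\pi]$. Let $F$ be the distribution function of this angle, and put $\alpha=\arccos\gamma$. The substitution $x=\sin^2t$ and the inequality $\sin2t\le2\sin t$ give, respectively,
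$$2F(\alpha)=1/\mathcal N,\qquad F(2\alpha)\le2^{d-1}F(\alpha)=2^{d-2}/\mathcal N.$$

(a) Start from $e_1,\dots,e_d$. For each chosen $u$, the event $|z^\top u|\ge\gamma$ has probability $2F(\alpha)$. By the union bound, some $z$ can be added as long as fewer than $\mathcal N$ vectors have been chosen.

(b) Start from the empty set. Two vectors at angle $t$ have lifts with inner product $\cos^2(t/2)\le\cos(t/2)$, which is less than $\gamma$ when $t>2\alpha$. Each chosen lift thus excludes the lift of $z$ with probability at most $F(2\alpha)$, and we conclude in the same way. ∎

**Feature map.** Every action is a vector and is its own feature: $\phi(s,a)=a$.

**States and actions.** We partition the actions into groups and make each group the action set of one state, called the *home* of those actions. The three lower bounds use the following layouts.

| Layout | Code $C$ | Action sets of the home states | Starting state $s^\star$ |
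|---|---|---|---|
| 1 | $U$ | $U,\ \ -U,\ \ \{0\}$ | the home of $U$ |
| 2 | $W$ | $W,\ \ \{0\}$ | an extra state with actions $W\cup\{0\}$ |
| 3 | $U$ | $\{x\}$ for each $x\in U\cup-U\cup\{0\}$ | an extra state with actions $A$ |

In layout 3, $A$ is either $U\cup-U$ or $\{\pm e_1,\dots,\pm e_d\}$.

### 7.2 Setup: MDP-specific Rewards and Transitions

Given a layout, a vector $w\in C$ and a unit vector $\theta$, we define an MDP $M_{w,\theta}$. For each action $a$, let
$$m(a)=\begin{cases}a^\top w&\text{if }a=\pm w,\\ a^\top w/\gamma&\text{otherwise.}\end{cases}$$
Since $C$ is a code, $|m(a)|\le1$, with equality only at $\pm w$.

**Transition function.** After action $a$, draw $y=\operatorname{sign}(m(a))\,w$ with probability $|m(a)|$, and $y=0$ otherwise. The next state is the home of $y$. In layout 2 we have $m\ge0$, so the absent vector $-w$ is never drawn.

**Reward function.** Action $a$ pays
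$$r(a)=\big(a-\gamma\,m(a)\,w\big)^\top\theta.\tag{3}$$
The vector in parentheses is $(1-\gamma)a$ if $a=\pm w$, and is the orthogonal projection of $a$ onto $w^\perp$ otherwise. Hence $|r|\le1$. If $\theta=\pm w$, then $|r|\le1-\gamma$, so all returns lie in $[-1,1]$.

A policy *follows $w$* if it plays $y$ in the home of $y$, for each $y\in\{w,-w,0\}$ present in the layout. These homes are distinct, so such policies exist.

**Lemma 2 (Realizability).** *On $M_{w,\theta}$, every policy $\pi$ that follows $w$ has $Q^\pi(s,a)=a^\top\theta$.*

*Proof.* The next action is $y$, whose mean is $m(a)w$. So (3) says exactly that $a^\top\theta$ solves (1). ∎

### 7.3 The Pigeonhole Argument

Call $M_{w,\theta}$ and $M_{w,\theta'}$ *twins* if $\theta-\theta'$ is a multiple of $w$. Twins have the same transitions. By the remark after (3), they also have the same reward at every action other than $\pm w$.

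**Lemma 3 (An untried action).** *Let $\mathcal M$ consist of one pair of twins for each $w\in C$; for OPE, let twins share their target policy. Suppose that no answer is $\epsilon$-accurate on both members of a pair. Then $(\epsilon,1/2)$-soundness needs at least $|C|$ policy-free queries. In layouts 1 and 2 it also needs at least $|C|$ policy-induced queries.*

*Proof.* Let $n<|C|$. We make a list of at most $n$ actions that does not depend on the instance and includes every nonzero action in $\mu$. For policy-free queries, list the queried actions. For policy-induced queries, note that in layouts 1 and 2 only two states have nonzero actions. For a triple $(s,\pi,c)$, list $\pi(s)$ if $c=1$, and list the actions of $\pi$ in those two states if $c\ge2$.

The $|C|$ sets $\{w,-w\}$ are disjoint, so the list misses one of them. The corresponding twins give the batch algorithm the same input, and its answer has the same distribution on both. The two sets of accurate answers are disjoint, so one of them has probability at most $1/2$. ∎

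### 7.4 Proof of Theorem 1

Use layout 1 with the twins $M_{w,w}$ and $M_{w,-w}$ for $w\in U$. Their target policy is the one that follows $w$. By Lemma 2, Assumption 1 holds, and the action value at $(s^\star,w)$ is $1$ on one twin and $-1$ on the other. No estimate is $1$-accurate on both, so Lemma 3 applies. ∎

### 7.5 Proof of Theorem 2

Use layout 2. For $w=(v,1)/\sqrt2\in W$, take the unit vectors
$$\theta_+=(v,0),\qquad\theta_-=(0,-1).$$
Their difference is $\sqrt2\,w$, so $M_\pm=M_{w,\theta_\pm}$ are twins. For $a\in W$,
$$a^\top\theta_+=\sqrt2\,a^\top w-\tfrac1{\sqrt2},\qquad a^\top\theta_-=-\tfrac1{\sqrt2}.$$
The action $w$ maximizes both expressions over $W$. On each twin, therefore, some policy both follows $w$ and maximizes $a^\top\theta_\pm$ in every state. By Lemma 2 this policy is greedy for its own action-value function, so it is optimal. Thus $Q^\star(s,a)=a^\top\theta_\pm$, and Assumption 2 holds.

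On $M_+$ we have $V^\star(s^\star)=1/\sqrt2$, while a policy that starts with action $0$ earns at most $0$. On $M_-$ we have $V^\star(s^\star)=0$, while a policy that starts with any other action earns at most $-1/\sqrt2$. No policy is $(1/\sqrt2)$-accurate on both, so Lemma 3 applies.

It remains to check the range of the values. The function $a^\top\theta_-$ is constant on the actions of each home state, so on $M_-$ it solves (1) for every policy. Passing to $M_+$ only raises the reward of $w$. Hence $-1/\sqrt2\le Q^\pi\le Q^\star\le1/\sqrt2$ for every policy on both twins. ∎

### 7.6 Proof of Theorem 3

Use layout 3 with the twins $M_{w,w}$ and $M_{w,-w}$ for $w\in U$, and fix any one target policy. Each home state has a single action, so every policy follows $w$. Lemma 2 gives $Q^\pi(s,a)=\pm a^\top w$ for all $\pi$, which is Assumption 3.

Let $h=\max_{a\in A}a^\top w$. A maximizing action has value $h$ on one twin and $-h$ on the other, so no estimate is $h$-accurate on both. Since $A=-A$, both twins have $V^\star(s^\star)=h$. Every policy has opposite values on the two twins, so no policy is $h$-accurate on both.

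If $A=U\cup-U$, then $h=1$. If $A=\{\pm e_1,\dots,\pm e_d\}$, then $h=\|w\|_\infty\ge1/\sqrt d$. Lemma 3 gives both claims. In the second case $2d$ action labels suffice in total, since the single action of a home state can be renamed without changing its feature. ∎

### 7.7 Proof of Theorem 4

Let $L\subseteq\mathbb R^d$ be the span of the vectors whose lifts form $W$. Choose a basis $v_1,\dots,v_k$ of $L$ among these vectors, and play their lifts $a_1,\dots,a_k$ in $s^\star$. The transition probabilities reveal each $m(a_i)$.

Write the unknown vector as $w=(v,1)/\sqrt2$. If some $m(a_i)=1$, then $w=a_i$. Otherwise $v_i^\top v=2\gamma\,m(a_i)-1$ for all $i$, and these equations determine $v\in L$.

Now play $w$ in $s^\star$, unless it has been played already. Its reward on $M_\pm$ is $\pm(1-\gamma)/\sqrt2$. The MDP, and hence an optimal policy, is known after at most $k+1\le d+1$ queries. ∎

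## 8 Discussion

The hard instances are searches for one action among exponentially many. The transitions show which action matters, but only its reward separates the twins. An online algorithm can make these two observations in order, whereas an oracle must commit to both at once. In fact, the proof of Lemma 3 is unchanged if the batch algorithm is told $w$ and the entire transition function once the queries are fixed.

The code size is the only quantitative input, so larger codes immediately give stronger bounds. The appendix records one such improvement and two other variants. None of them is needed for Theorems 1–4.

## References

- P. Amortila, N. Jiang and T. Xie. A variant of the Wang-Foster-Kakade lower bound for the discounted setting. arXiv:2011.01075, 2020.
- S. S. Du, S. M. Kakade, R. Wang and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
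- M. Jenssen, F. Joos and W. Perkins. On kissing numbers and spherical codes in high dimensions. *Advances in Mathematics* 335:307–321, 2018.
- E. Johnson, C. Pike-Burke and P. Rebeschini. Sample-efficiency in multi-batch reinforcement learning: The need for dimension-dependent adaptivity. *ICLR*, 2024. arXiv:2310.01616.
- A. Y. Ng, D. Harada and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.
- J. C. Perdomo, A. Krishnamurthy, P. Bartlett and S. Kakade. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236, 2022.
- M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
- Y. Wang, R. Wang and S. M. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. arXiv:2103.12690, 2021.
- G. Weisz, P. Amortila and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021. arXiv:2010.01374.
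- A. Zanette. Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL. *ICML*, PMLR 139:12287–12297, 2021. arXiv:2012.08005.

## Appendix A. Variants

**A better exponent in Theorem 2.** Let $d\ge3$. For a fixed unit vector $v$, the variable $\xi=1-z^\top v$ has density $f(\xi)\propto(\xi(2-\xi))^{(d-3)/2}$ on $[0,2]$. This density satisfies $f(2\xi)\le2^{(d-3)/2}f(\xi)$. The lifts of $z$ and $v$ have inner product at least $\gamma$ exactly when $\xi\le2(1-\gamma)$, which has probability at most
$$2^{(d-1)/2}\,\mathbb P(\xi\le1-\gamma)=2^{(d-3)/2}/\mathcal N.$$
Lemma 1(b) and Theorem 2 therefore hold with the bound $2^{(3-d)/2}\mathcal N$.

**Two online queries in Theorem 4.** Let $v_1$ be the first vector chosen in Lemma 1(b). At each later step, also require $z^\top v_1$ to differ from $v^\top v_1$ for every $v$ already chosen. This excludes only an event of probability zero. The transition probability at the lift of $v_1$ then determines $w$, and a second query determines the twin.

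**Common dynamics in Theorem 1.** Zanette's OPE instances have the further property that they all share one deterministic transition function. His device of moving $w$ into the target policy gives this here too.

Let the states and the actions be the vectors $tu$ with $u\in U$ and $|t|\le1$. Put $s^\star=0$, and let action $a$ lead to state $a$. Extend $m$ by $m(tu)=t\,m(u)$, keep the reward (3) with $\theta=\pm w$, and take the target policy $\pi(s)=m(s)w$.

The action after $a$ is $m(a)w$, so $a^\top\theta$ solves (1). By contraction it is the only bounded solution. The twins differ only at nonzero multiples of $w$. A trajectory of length $c$ plays at most $c$ actions, none of which depends on the instance. A budget below $|U|$ therefore misses all nonzero multiples of some $w\in U$, and the proof ends as before.
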